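# Percolation of attractors in associative networks with self-interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hopfield network without self-interactions, two stable states never differ in a single neuron. Hebbian self-couplings (autapses) lift this prohibition, and have been reported to create a multitude of new attractors. Here we ask whether these attractors are connected: can the network be led to a distant state by switching one unit at a time, resting at a stable equilibrium after every step? We consider large networks storing $P=\alpha N$ random patterns, whose units have a saturating piecewise-linear response of gain $g\le\infty$. For $g\alpha\le1$, every saturated attractor is isolated. For $g\alpha>1$, with high probability, one cluster joins exponentially many nearly orthogonal attractors and their reverses, through paths of $O(N)$ steps at almost constant energy. At infinite gain, attractors therefore percolate at every positive load. The proof also covers Sherrington–Kirkpatrick couplings with any fixed positive self-coupling at infinite gain. For $g\alpha>3$, each memory has a cluster of its own at sufficiently small load, whereas at sufficiently large load one cluster comes close to every configuration, and so to all memories. The paths persist for $\tanh$ units if the gain grows like $\log N$.

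## I. Introduction

Attractor networks represent memories as stable equilibria of a recurrent dynamics [1,2]. Their classical theory discards the diagonal of the Hebbian synaptic matrix, and predicts that recall fails beyond a load $\alpha_c\simeq0.138$ [3]. Discarding the diagonal also has a geometric consequence. The input to a unit does not depend on its own state, so a unit that is switched away from a stable configuration is pushed back. Every attractor is an isolated point of the hypercube.

Vinci, Galluzzi and Mattia [4] recently studied networks of graded units in which the diagonal $J_{ii}=g\alpha$ is retained. They report recall beyond $\alpha_c$ when $g\alpha\gtrsim1$, the regime where single units are bistable [5]. In their simulations recall states coexist with glassy states and mixtures, and they suggest that transitions among nearby minima could serve as steps of a computation.

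This suggestion raises a question that does not arise without self-couplings: how far can such transitions lead? Each switch changes the inputs of all other units by an amount of order $N^{-1/2}$. Along an extensive path these changes add up to order one, and yet all $N$ units must be stable at every step. In the binary perceptron, where a similar question has been studied, almost all solutions of the symmetric model are isolated, and a cluster spanning the hypercube was established at low constraint density [6,7].

Here, we determine exactly when attractors percolate in large networks of saturating piecewise-linear units. At $g\alpha=1$ the largest Hamming diameter of a cluster of saturated attractors jumps from $0$ to $N$. No condition on the load is needed other than $g\alpha>1$. For $g\alpha>3$ we also locate the memories relative to these clusters: they are separate islands at sufficiently small load, and they merge at sufficiently large load.

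## II. Neighboring attractors in Hebbian RNNs

As in Ref. [4], the activities $r\in\mathbb R^N$ of the recurrent neural network (RNN) obey

$$
\tau\dot r=\Phi(\mathbf Jr)-r,\qquad 
\mathbf J=\frac gN\sum_{\mu=1}^P\xi_\mu\xi_\mu^{\intercal}=g(\alpha\mathbf I+\mathbf A). \tag{1}
$$

The patterns $\xi_\mu$ have independent uniform entries $\pm1$, the load is $\alpha=P/N$, and $\mathbf A$ has zero diagonal. We take the ramp $\Phi(h)=\max\{-1,\min\{1,h\}\}$. We allow $g=\infty$, which is the network of sign units used in Ref. [4] as the large-gain limit of $\tanh$ units. The latter are treated in Appendix C.

A *configuration* is a vector $\sigma\in\{\pm1\}^N$. Two configurations have Hamming distance $d(\sigma,\sigma')$ and overlap $\sigma\cdot\sigma'/N$. Define

$$
x_i(\sigma)=\sigma_i(\mathbf A\sigma)_i,\qquad H(\sigma)=\tfrac12\,\sigma\cdot\mathbf A\sigma,\qquad \lambda=\alpha-1/g. \tag{2}
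$$

If $x_i(\sigma)>-\lambda$ for all $i$, every unit is strictly saturated. The dynamics near $\sigma$ is then $\tau\dot r=\sigma-r$, so $\sigma$ is a stable equilibrium. By *attractor* we always mean an equilibrium of this kind. At an attractor, the Lyapunov function of Ref. [4] equals $-H/N-\lambda/2$.

We call $\sigma$ *$\kappa$-stable* if $x_i(\sigma)\ge-\kappa$ for all $i$. Thus $\kappa$ bounds the amount of self-coupling needed to hold $\sigma$ in place, and a $\kappa$-stable configuration with $\kappa<\lambda$ is an attractor.

Two attractors are *neighbors* if they differ in one unit, and a *cluster* is a connected component of the resulting graph. This notion has a dynamical meaning. On the segment joining two neighbors, the inputs to all other units remain saturating, by linearity. A transient stimulus to one unit therefore carries the network from one attractor to the other, and nothing else moves.

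Flipping unit $i$ reverses the sign of $x_i$, so neighbors require $|x_i|<\lambda$. Consequently, **for $g\alpha\le1$ every attractor is isolated**, at any network size.

For a set $S$ of units, let $\sigma_S$ equal $\sigma$ on $S$ and zero elsewhere. We will repeatedly use

$$
H(\sigma-2\sigma_S)-H(\sigma)=-2\sum_{i\in S}x_i(\sigma)+2\,\sigma_S\cdot\mathbf A\sigma_S. \tag{3}
$$

Let $\rho(k)$ be the largest operator norm of a submatrix of $\mathbf A$ with at most $k$ rows and at most $k$ columns. For Hebbian couplings, with high probability (Appendix A),

$$
\rho(k)\le C_0\left[\sqrt\alpha\,(k/N)^{1/3}+(k/N)^{2/3}\right],\qquad 1\le k\le N, \tag{4}
$$

where $C_0\ge1$ is an absolute constant. Here "with high probability" refers to $N\to\infty$ with $g$ fixed and $\alpha$ tending to a positive limit, to which the hypotheses of such statements apply. In particular, with $R=C_0(1+\sqrt\alpha)$,

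$$
\rho(k)\le R\,(k/N)^{1/3},\qquad 1\le k\le N. \tag{5}
$$

Taking $k=N$ gives $\|\mathbf A\|\le R$.

## III. A web of attractors at any load

Condition (5) alone forces percolation. The following statement is deterministic.

**Theorem 1.** *Let $R\ge1$, $\lambda>0$ and $0<\epsilon\le1/10$. There are $c,C,N_0>0$, depending only on these three numbers, such that the following holds for $N\ge N_0$. Let $\mathbf A$ be any symmetric matrix with zero diagonal satisfying (5), and let $\xi_1,\dots,\xi_P$ be any $P\le N^2$ configurations. Then there is a set $\mathcal W=-\mathcal W$ of $\lambda/2$-stable configurations with these properties.*

*(i) Any two elements are joined inside $\mathcal W$ by a path of at most $CN$ single flips.*

*(ii) $\mathcal W$ contains at least $e^{cN}$ elements whose pairwise overlaps are at most $\epsilon$ in absolute value.*

*(iii) On $\mathcal W$, the value of $H/N$ varies by at most $\epsilon$, and all overlaps with the $\xi_\mu$ are at most $\epsilon$ in absolute value.*

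*(iv) There are $\sigma\in\mathcal W$ and a set $F$ of at least $cN$ units such that every configuration agreeing with $\sigma$ outside $F$ is within distance $\epsilon|F|$ of $\mathcal W$.*

Hence, **for $g\alpha>1$ the Hebbian network has, with high probability, a cluster of diameter $N$**. It contains a web $\mathcal W$ of glassy attractors on which the Lyapunov function is almost constant. For sign units this holds at every $\alpha>0$, including loads below $\alpha_c$. Sherrington–Kirkpatrick couplings also satisfy (5), so sign units with these couplings percolate for any fixed positive self-coupling.

Property (iv) says that an arbitrary message of $|F|$ bits can be written in the network by single-unit stimuli, up to a fraction $\epsilon$ of errors. It also implies that the web has a macroscopic overlap with every configuration $\omega$. Indeed, let $\zeta^\pm$ equal $\pm\omega$ on $F$ and $\sigma$ elsewhere. Since $\omega\cdot(\zeta^+-\zeta^-)=2|F|$, one of the two has $|\omega\cdot\zeta^\pm|\ge|F|$. By (iv) and $\mathcal W=-\mathcal W$, some attractor of the web has overlap at least $c/2$ with $\omega$, whether or not $\omega$ was stored.

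The proof has two parts. We first join stable configurations at a small extensive distance, and then cross the hypercube in a bounded number of such steps.

## IV. Bridges between nearby attractors

In this Section $\mathbf A$ is any symmetric matrix with zero diagonal, and $\kappa\ge0$. We measure the failure of $\kappa$-stability by the *deficit*

$$
D_\kappa(\zeta)=\sum_i\big(-x_i(\zeta)-\kappa\big)_+ .
$$

Ref. [4] describes self-couplings heuristically as a field aligned with the recalled pattern. We use such a field, aligned with an arbitrary configuration, to remove a small deficit.

**Lemma 1 (repair).** *Let $\eta>0$, and let $k\le N$ be a positive integer with $\rho(k)\le\eta/2$. If $D_\kappa(\zeta)\le\eta n/2$ for some real $0\le n<k$, there is a $(\kappa+\eta)$-stable configuration within distance $n$ of $\zeta$.*

*Proof.* Put $G(\sigma)=H(\sigma)+(\kappa+\eta)\,\zeta\cdot\sigma$. If $|S|=\lfloor n\rfloor+1\le k$, Eq. (3) gives

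$$
G(\zeta-2\zeta_S)-G(\zeta)\le 2D_\kappa(\zeta)-2\eta|S|+2\rho(k)|S|\le\eta\,(n-|S|)<0 .
$$

Starting from $\zeta$, make single flips that strictly increase $G$ for as long as possible. This process cannot reach distance $\lfloor n\rfloor+1$, so it stops at some $\sigma$ within distance $n$. Flipping unit $i$ there changes $G$ by $-2x_i(\sigma)-2(\kappa+\eta)\zeta_i\sigma_i\le0$. Hence $x_i(\sigma)\ge-(\kappa+\eta)$. ∎

A *hybrid* of $\sigma$ and $\sigma'$ is a configuration that agrees with them wherever they agree with each other. Every hybrid of two nearby stable configurations can be repaired.

**Lemma 2 (hybrids).** *Let $\sigma,\sigma'$ be $\kappa$-stable and at distance $d\ge1$. Let $\gamma>0$ satisfy $\rho(d)\le\gamma$, and let $0<t<1$. Every hybrid $\zeta$ is within distance $td$ of a $(\kappa+4\gamma/t)$-stable configuration.*

*Proof.* Put $w=\mathbf A(\zeta-\sigma)$ and $w'=\mathbf A(\zeta-\sigma')$. The vector $\zeta-\sigma$ has at most $d$ nonzero entries and norm at most $2\sqrt d$. Therefore $\sum_{i\in S}w_i^2\le4\gamma^2d$ whenever $|S|\le d$. It follows that $S=\{i:|w_i|>2\gamma\}$ has fewer than $d$ elements. Using $a-b\le a^2/(4b)$ for $b>0$,

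$$
\sum_i(|w_i|-2\gamma)_+\le\sum_{i\in S}\frac{w_i^2}{8\gamma}\le\frac{\gamma d}{2}.
$$

The same bound holds for $w'$. Where $\zeta_i=\sigma_i$ we have $x_i(\zeta)\ge-\kappa-|w_i|$. Elsewhere $\zeta_i=\sigma'_i$, and $x_i(\zeta)\ge-\kappa-|w'_i|$. Thus $D_{\kappa+2\gamma}(\zeta)\le\gamma d$. Apply Lemma 1 with $\eta=2\gamma/t$, $k=d$ and $n=td$, and note that $2\gamma+2\gamma/t\le4\gamma/t$. ∎

We now insert repaired midpoints recursively. Each bisection costs some stability, but the costs are summable because small submatrices have small norms.

**Lemma 3 (bridges).** *Let $1\le k\le N$ and $\gamma>0$, and suppose that $\rho(n)\le\gamma(n/k)^{1/3}$ for all integers $1\le n\le k$. Any two $\kappa$-stable configurations at distance $d\le k$ are joined by at most $40d$ single flips through $(\kappa+1100\gamma)$-stable configurations.*

*Proof.* Let $q=3/4$. At stage $j\ge0$ we have a sequence joining the two configurations, with consecutive distances at most $\max\{1,q^jk\}$. At stage $0$ it consists of the endpoints.

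Consider a consecutive pair at distance $d'\ge2$, and take a hybrid at distances $\lfloor d'/2\rfloor$ and $\lceil d'/2\rceil$ from its members. Repair it by Lemma 2, with

$$
\gamma_j=\gamma q^{j/3},\qquad t_j=q^{j/6}/12,
$$

and insert the result between them. Each of the two new distances is at most $2d'/3+d'/12=qd'$, and their sum is at most $(1+2t_j)d'$. Doing this for all such pairs gives stage $j+1$. The stability parameter increases by $4\gamma_j/t_j=48\gamma q^{j/6}$.

Once $q^jk<2$, the sequence is a path of single flips, after repetitions are deleted. Since $\sum_{j\ge0}q^{j/6}<22$, the stability parameter has increased by less than $1100\gamma$. The length is at most $d\prod_j(1+2t_j)\le e^{11/3}d<40d$. ∎

## V. Crossing the configuration space

To obtain a long chain of almost stable configurations, we use an auxiliary noisy relaxation. Start from a uniformly random configuration. At each step, flip the units independently with probabilities

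$$
p_i(\sigma)=\frac1{2R}\min\{1,(-x_i(\sigma))_+\}. \tag{6}
$$

The *seed* $s_i$ of unit $i$ consists of its initial sign and independent uniform variables $U_{ij}\in[0,1]$. The unit flips at step $j$ if $U_{ij}<p_i$. Let $\bar s$ be the array of seeds $s$ with all initial signs reversed. Since $p_i(-\sigma)=p_i(\sigma)$, the arrays $s$ and $\bar s$ produce opposite trajectories.

**Lemma 4 (relaxation).** *Suppose $\|\mathbf A\|\le R$ with $R\ge1$. Let $0<a<1$ and $K=\lceil2R^2/a^2\rceil$. There is a deterministic time $\ell\le K$ at which the state $X=X(s)$ has the following properties.*

*(a) $\mathbb E\,D_0(X)\le2aN$.*

*(b) Let $b>0$ and let $\omega$ be a fixed configuration. For large $N$, each of $D_0(X)$, $H(X)$ and $\omega\cdot X$ deviates from its mean by more than $bN$ with probability at most $e^{-c_1N}$. The constant $c_1>0$ and the required size depend only on $R,a,b$.*

*(c) Let $0<\theta\le1$. Suppose two arrays share their random seeds outside a fixed set of at most $\theta N$ units, and have arbitrary fixed seeds inside it. Their outputs are at distance at most $9\,\theta^{2^{-K}}N$, except with probability $Ke^{-2\theta N}$.*

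The proof is in Appendix B. All probabilities here concern the seeds, with $\mathbf A$ fixed. By symmetry, $\mathbb E\,\omega\cdot X=0$.

**Proof of Theorem 1.** Choose $0<\delta<1$ so small that, with $\gamma=R\delta^{1/3}$,

$$
(2202+4/\epsilon)\,\gamma\le\lambda/2,\qquad 83\delta+2R\sqrt{41\delta}\le\epsilon/2. \tag{7}
$$

By (5), Lemma 3 applies with this $\gamma$ and $k=\delta N$. Use Lemma 4 with $a=\gamma\delta/30$, and call an output *typical* if

$$
D_0(X)\le\gamma\delta N/10,\qquad |H(X)-\mathbb EH(X)|\le\delta N,\qquad \max_\mu|\xi_\mu\cdot X|\le\delta N .
$$

An output fails to be typical with exponentially small probability.

*The chains.* Fix an integer $L\ge2$ with $9(2/L)^{2^{-K}}\le\delta/2$. Split the units into $L$ blocks of size at most $2N/L$. Draw $\mathcal N=\lceil e^{cN}\rceil$ independent arrays $s^1,\dots,s^{\mathcal N}$. Interpolate from $s^1$ to each of $\bar s^1,s^2,\dots,s^{\mathcal N}$ by replacing the seeds one block at a time. Every intermediate array has the same law as $s^1$.

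For small enough $c>0$ and large $N$, a union bound shows that the following events hold together with positive probability:

- all outputs along these interpolations are typical;
- consecutive outputs are at distance at most $\delta N/2$;
- the outputs $X(s^1),\dots,X(s^{\mathcal N})$ have pairwise overlaps at most $\delta$ in absolute value.

The second follows from Lemma 4(c), after conditioning on the replaced block. The third follows from Lemma 4(b), after conditioning on one member of the pair. Fix seeds for which all three hold.

*The paths.* Apply Lemma 1 to each output, with $\kappa=0$, $\eta=2\gamma$, $k=\lfloor\delta N\rfloor$ and $n=\delta N/10$. This gives a $2\gamma$-stable *node* within distance $\delta N/10$ of it. We choose opposite nodes for opposite outputs. Consecutive nodes are within distance $\delta N$, so Lemma 3 joins them through $1102\gamma$-stable configurations. If $\sigma$ is the node of $X(s^1)$, one of the resulting paths leads from $\sigma$ to $-\sigma$.

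On that path, choose $\sigma'$ at distance $\lfloor\delta N/2\rfloor$ from $\sigma$. Let $F$ be the set where they differ. By Lemma 2 with $t=\epsilon$, every hybrid of $\sigma$ and $\sigma'$ is within $\epsilon|F|$ of a $(1102+4/\epsilon)\gamma$-stable configuration. The latter is within $\delta N$ of $\sigma$, and we join it to $\sigma$ by Lemma 3.

Let $\mathcal W$ be the union of all these paths and their reverses under $\sigma\mapsto-\sigma$. Its elements are $\lambda/2$-stable by (7).

*The four properties.* Every element is within $40L\delta N$ steps of $\sigma$ or $-\sigma$, and these two are within as many steps of each other. This proves (i). The nodes of $X(s^1),\dots,X(s^{\mathcal N})$ have pairwise overlaps at most $2\delta$ in absolute value, which proves (ii).

Every element is within distance $41\delta N$ of a typical output or its reverse. Over this distance an overlap changes by at most $82\delta$. Also, $H/N$ changes by at most $2R\sqrt{41\delta}$, by Eq. (B3). Thus (7) gives (iii). Finally, (iv) holds by construction, after decreasing $c$ to at most $\delta/3$. ∎

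## VI. Memory islands and their merging

The web of Theorem 1 has only small overlaps with the patterns. Whether faithful recall states can be joined to one another depends on the load. We call an attractor *robust* if it is $\alpha/2$-stable, so that it needs at most half of the Hebbian self-coupling.

**Theorem 2.** *There are absolute constants $\alpha_0,\alpha_1,C_1,C_2>0$ such that the following holds with high probability in the Hebbian network with $g\alpha>3$, including $g=\infty$.*

*(a) If $\alpha<\alpha_0$, then for every $\mu$ the ball of radius $C_1\alpha^2N$ around $\xi_\mu$ contains robust attractors. They all belong to one cluster, and this cluster is contained in the ball. The $P$ clusters so obtained are distinct.*

*(b) If $\alpha>\alpha_1$, any two robust attractors at distance $d$ are joined by a path of at most $40d$ steps through attractors. Moreover, every configuration is within distance $C_2N/\alpha$ of a robust attractor.*

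In case (b), a single cluster contains a close copy of every memory, of every mixture of memories, and of every configuration that was never stored.

*Proof.* Since $\lambda>2\alpha/3$, every $2\alpha/3$-stable configuration is an attractor.

(a) The confinement follows the barrier arguments of Refs. [8,9]. Write $\xi=\xi_\mu$, $\mathbf M=\alpha\mathbf I+\mathbf A$ and $\mathbf M'=\mathbf M-\xi\xi^\intercal/N$, so that $0\preceq\mathbf M'\preceq\mathbf M$. By Appendix A, simultaneously for all $\mu$,

$$
\xi\cdot\mathbf M'\xi=\frac1N\sum_{\nu\ne\mu}(\xi_\nu\cdot\xi)^2\le2\alpha N. \tag{8}
$$

For a set $S$ of size $\delta N>0$, define

$$
\Delta(S)=\xi_S\cdot\mathbf M\xi-2\,\xi_S\cdot\mathbf M\xi_S,\qquad 
\Lambda=\alpha+C_0\big(\sqrt\alpha\,\delta^{1/3}+\delta^{2/3}\big).
$$

Equation (4) gives $\xi_S\cdot\mathbf M\xi_S\le\Lambda\delta N$. Since $\xi_S\cdot\mathbf M\xi=\delta N+\xi_S\cdot\mathbf M'\xi$, the Cauchy–Schwarz inequality for $\mathbf M'$ yields

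$$
\Delta(S)/N\ge\delta-\sqrt{2\alpha\Lambda\delta}-2\Lambda\delta .
$$

Choose $\delta_0$ and $\alpha_0$ so that $\Lambda\le1/4$ for $\delta\le\delta_0$ and $\alpha<\alpha_0$. In this range, $\Delta(S)\le0$ implies

$$
\delta\le8\alpha\Lambda=8\alpha^2+8C_0\alpha^{3/2}\delta^{1/3}+8C_0\alpha\,\delta^{2/3}.
$$

One of the three terms is at least $\delta/3$, and each case gives $\delta\le C_1\alpha^2$. Decrease $\alpha_0$ so that $C_1\alpha_0^2<\delta_0/2$. Then $\Delta(S)>0$ throughout the shell $C_1\alpha^2<\delta\le\delta_0$.

For $\sigma=\xi-2\xi_S$ we have

$$
\sum_{i\in S}\big(\alpha+x_i(\sigma)\big)=-\Delta(S),\qquad 
H(\sigma)-H(\xi)=-2\Delta(S)-2\,\xi_S\cdot\mathbf M\xi_S .
$$

By the first identity the shell contains no attractor, so no cluster crosses it. By the second, single-flip ascent of $H$ from $\xi$ cannot enter the shell. It ends at a $0$-stable configuration inside the ball, which is a robust attractor.

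Two robust attractors in the ball are within distance $k=2C_1\alpha^2N$. By (4), Lemma 3 applies with this $k$ and $\gamma=O(\alpha^{7/6})$. For small $\alpha_0$ we have $1100\gamma\le\alpha/6$, so the two are joined through attractors. Finally, (8) bounds the overlap of distinct patterns by $\sqrt{2\alpha}$, so the balls are disjoint for small $\alpha_0$.

(b) For $\alpha\ge1$, Eq. (5) holds with $R=2C_0\sqrt\alpha$. Choose $\alpha_1\ge1$ so large that $1100R\le\alpha/6$. Lemma 3 with $k=N$ and $\gamma=R$ gives the first claim. For any configuration $\zeta$,

$$
D_{\alpha/4}(\zeta)\le\frac1\alpha\sum_ix_i(\zeta)^2\le\frac{R^2N}{\alpha}.
$$

Lemma 1 with $\kappa=\eta=\alpha/4$ and $k=N$ gives a robust attractor within distance $8R^2N/\alpha^2=32C_0^2N/\alpha<N$. ∎

## VII. Discussion

We have shown that self-couplings change the connectivity of the set of attractors. For ramp units the transition lies at $g\alpha=1$, the line near which Ref. [4] numerically locates the recall boundary of $\tanh$ units at loads above $0.2$. Beyond this line a large network can be steered across its whole configuration space, one unit at a time. Under the hypotheses of Theorem 2, increasing the load also has a cost: an attractor remains near every memory, but the memories cease to occupy separate clusters.

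Earlier studies of self-couplings concerned the stability of patterns and their basins of attraction [10–12]. In particular, Refs. [11,12] observed that for $P\gg N$ unstored configurations tend to become fixed points. A similar effect has been proved for Lloyd's algorithm in high dimension [13]. We know of no previous result on paths of attractors in these networks.

The closest results concern the binary perceptron, where rare dense clusters were predicted in Ref. [14] and connected solutions are still being studied by statistical mechanics [15]. Abbe, Li and Sly [7] proved that the symmetric perceptron has a cluster of maximal diameter at small constraint density, and clusters of linear diameter up to capacity. They asked where the spanning cluster appears, and whether it appears discontinuously. Theorem 1 answers both questions for the present model, not for the perceptron. Spending a margin over successive scales, as in Lemma 3, is in the spirit of Refs. [7,16]. Interpolating the inputs of a stable algorithm, as in Section V, is a standard tool for proving hardness [17,18]. Here it is used to construct paths, which Lemmas 1–3 turn into paths of exact equilibria.

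For Sherrington–Kirkpatrick couplings, previous work has addressed the opposite sign of the margin. States that remain stable at $\lambda<0$ exist up to a critical margin [19,20], and low-degree algorithms cannot find them [18]. Such states are necessarily isolated, whereas Theorem 1 gives a spanning cluster at every fixed $\lambda>0$.

Several questions remain open. Our constants are far from optimal, so the theorems say nothing about networks of the sizes simulated in Ref. [4]. We have not located the load at which memories merge, nor shown that it is a sharp threshold. We do not claim that typical attractors belong to the web, or that the unstimulated dynamics reaches it. Finally, for $\tanh$ units our paths require a gain of order $\log N$, and percolation at fixed gain is not proved.

## Appendix A: Norms of submatrices

The argument is the usual one for restricted isometries [21]. For a unit vector $v$, the variables $(\xi_\mu\cdot v)^2-1$ are independent, centered and uniformly sub-exponential. Bernstein's inequality [22] gives an absolute constant $C$ such that, for all $u>0$,

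$$
\mathbb P\Big(\Big|\sum_{\mu=1}^P\big[(\xi_\mu\cdot v)^2-1\big]\Big|>C\big(\sqrt{Pu}+u\big)\Big)\le2e^{-u}. \tag{A1}
$$

The sum equals $N\,v\cdot\mathbf Av$.

A submatrix with at most $k$ rows and columns is contained in a principal submatrix of size $n=\min\{2k,N\}$. The norm of the latter is at most twice the maximum of $|v\cdot\mathbf Av|$ over a $1/4$-net of its unit sphere, and the net can be chosen with at most $9^n$ points [22]. Over all principal submatrices, this involves at most $(9eN/n)^n$ vectors.

Take $u=2n\log(9eN/n)$ in (A1). A union bound leaves a failure probability of at most $2(9eN/n)^{-n}\le2N^{-2}$ for each $k$. Since $u/N$ is at most a constant times $(k/N)^{2/3}$, Eq. (4) holds for all $k$ with probability at least $1-2/N$.

For (8), condition on $\xi_\mu$ and apply (A1) to the other patterns, with $v=\xi_\mu/\sqrt N$ and $u=2\log N$. Then take a union bound over $\mu$.

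For Sherrington–Kirkpatrick couplings, the $A_{ij}$ with $i<j$ are independent centered Gaussians of variance $1/N$. Then $v\cdot\mathbf Av$ is Gaussian with variance at most $2/N$, and the same net gives (5) with an absolute constant $R$.

## Appendix B: Proof of Lemma 4

Let $X_j$ be the state at step $j$, and let $Q$ be the transition operator.

*Part (a).* Write $y_i=(-x_i(\sigma))_+$ and $\psi_i=\min\{1,y_i\}$. The flips are independent and $\mathbf A$ has zero diagonal, so Eq. (3) gives

$$
QH(\sigma)-H(\sigma)\ge2\sum_ip_iy_i-2R\sum_ip_i^2\ge\frac1{2R}\sum_i\psi_iy_i. \tag{B1}
$$

Since $|H|\le RN/2$, summing over $K$ steps shows that $\mathbb E\sum_i\psi_iy_i\le2R^2N/K\le a^2N$ at some time $\ell<K$. The inequality $y_i\le a+\psi_iy_i/a$ then gives (a).

*Part (c).* Let $\sigma,\sigma'$ be at distance at most $\delta N$. A unit at which they agree, updated with a shared uniform variable, disagrees at the next step with probability $|p_i(\sigma)-p_i(\sigma')|$. These events are independent, and

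$$
\sum_{i:\,\sigma_i=\sigma'_i}|p_i(\sigma)-p_i(\sigma')|\le\frac{\|\mathbf A(\sigma-\sigma')\|_1}{2R}\le\sqrt\delta\,N. \tag{B2}
$$

Let $B_j$ consist of the units with unshared seeds, together with all units at which the two chains have differed up to step $j$. Put $\theta_j=9\,\theta^{2^{-j}}$, so that $|B_0|\le\theta_0N$.

Suppose $|B_j|\le\theta_jN$ and $\theta_j\le1$. By (B2) and Hoeffding's inequality, except with probability $e^{-2\theta_jN}\le e^{-2\theta N}$,

$$
|B_{j+1}|\le\big(\theta_j+2\sqrt{\theta_j}\big)N\le3\sqrt{\theta_j}\,N=\theta_{j+1}N .
$$

If $\theta_j>1$, the conclusion is trivial. Iterating proves (c).

*Part (b).* For $0<\beta\le1$, call $f$ $(\Gamma,\beta)$-Hölder if $|f(\sigma)-f(\sigma')|\le\Gamma\,(d(\sigma,\sigma')/N)^\beta$. For configurations at distance $\delta N$, the Cauchy–Schwarz inequality gives

$$
|H(\sigma)-H(\sigma')|\le2R\sqrt\delta\,N,\qquad \sum_i|x_i(\sigma)-x_i(\sigma')|\le4R\sqrt\delta\,N. \tag{B3}
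$$

Thus $D_0/N$, $H/N$ and the overlap with $\omega$ are all $(4R,1/2)$-Hölder.

By (B2), one coupled step takes a relative distance $\delta$ to an expected relative distance of at most $2\sqrt\delta$. By Jensen's inequality, if $f$ is $(\Gamma,\beta)$-Hölder then $Qf$ is $(2^\beta\Gamma,\beta/2)$-Hölder. For our three functions, all $Q^jf$ with $j\le K$ are therefore $(16R,2^{-K-1})$-Hölder.

The bounded-differences inequality [23] implies that, for any product measure $\pi$ on the hypercube, any nonempty set $Y$ and any $u>0$,

$$
\pi(Y)\;\pi\{\sigma:d(\sigma,Y)\ge uN\}\le e^{-u^2N}.
$$

Apply this to the sets where a $(\Gamma,\beta)$-Hölder function is at most, or at least, its median. The function is within $\Gamma u^\beta$ of its median outside a set of measure $4e^{-u^2N}$. Its oscillation is at most $\Gamma$, so for large $N$ it is within $3\Gamma u^\beta$ of its mean outside the same set.

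Finally,

$$
f(X_\ell)-\mathbb Ef(X_\ell)=\big[Q^\ell f(X_0)-\mathbb E\,Q^\ell f(X_0)\big]+\sum_{j=1}^{\ell}\big[Q^{\ell-j}f(X_j)-Q^{\ell-j+1}f(X_{j-1})\big].
$$

Conditionally on the past, each bracket is the deviation of a Hölder function from its mean under a product measure. With $\Gamma=16R$ and $\beta=2^{-K-1}$, choose $u$ so that $3\Gamma u^\beta\le b/(K+1)$. A union bound over the brackets proves (b). ∎

## Appendix C: Units with tanh response

The paths constructed for sign units in Theorems 1 and 2 consist of $2\alpha/3$-stable configurations. Let $\sigma$ be one of them, let $\mathbf M=\alpha\mathbf I+\mathbf A$, and assume $g\ge(3/\alpha)\log N$.

On the Euclidean ball $\|r-\sigma\|\le\alpha/(6\|\mathbf M\|)$ we have $\sigma_i(\mathbf Mr)_i\ge\alpha/6$ for all $i$. The map $r\mapsto\tanh(g\mathbf Mr)$ therefore sends this ball to within $2\sqrt N e^{-g\alpha/3}\le2/\sqrt N$ of $\sigma$. Its derivative there has norm at most

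$$
4g\,e^{-g\alpha/3}\|\mathbf M\|\le\frac{12\,\|\mathbf M\|\log N}{\alpha N}.
$$

Since $\|\mathbf M\|\le\alpha+R$, for large $N$ the map is a contraction of the ball into itself. Its fixed point is a linearly stable equilibrium of (1) within distance $2/\sqrt N$ of $\sigma$. Each path thus gives a sequence of stable equilibria of the $\tanh$ network in which consecutive sign patterns differ in one unit.
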